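# The Cost of Hybrid Inverse Free Algorithms on Sectors: Polynomial up to a Half-Plane, Exponential Beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hybrid Newton-like algorithms replace the inverse of the derivative by a partial sum of a Neumann series. We ask what they cost when the series need not converge. The number of terms, the damping and a positive rescaling of the fixed preconditioner may change at every step. Let the spectrum of the preconditioned derivative lie in $1\le|\mu|\le\kappa$, $|\arg\mu|\le\pi-\theta$, with $\theta$ fixed and $\kappa$ large. For $\theta\ge\pi/2$, the optimal worst-case local cost equals that of the best polynomial method, which has order $\kappa^{\pi/(2\theta)}$. For $\theta<\pi/2$, it is $\exp(\Theta(\kappa^{\pi/(2\theta)}))$, although polynomial methods keep the same power law. The lower bound holds for the number of iterations on a single linear equation in a Hilbert space, even with adaptive parameters. The upper bound holds semi-locally in Banach spaces, for nonlinear equations whose derivative is Lipschitz and satisfies a spectral set condition.

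**Keywords:** hybrid Newton-like algorithm; Neumann series; Mittag-Leffler function; harmonic measure; complexity

**MSC:** 65J15; 65F10; 65Y20; 31A05

## 1. Introduction

Consider the equation
$$G(x)=0,\tag{1}$$
where $G$ is a continuously Fréchet-differentiable map from an open convex subset $\Omega$ of a Banach space $X$ into a Banach space $Y$. Fix an invertible operator $\Delta\in\mathcal L(X,Y)$, and put $F=\Delta^{-1}G$ and $J(x)=F'(x)$.

Newton's algorithm inverts $J(x_n)$ at every step. Argyros, George, Regmi and Argyros [1] use the sum $\sum_{j=0}^k(I-J(x_n))^j$ instead, and they also study a damped, Krasnoselskij-like version. We let all parameters vary, and we allow $\Delta$ to be replaced by $\Delta/s_n$:
$$x_{n+1}=x_n-\lambda_ns_n\sum_{j=0}^{k_n}\big(I-s_nJ(x_n)\big)^jF(x_n).\tag{2}$$
Here $k_n\ge0$ is the *depth*, $\lambda_n>0$ the *damping* and $s_n>0$ the *scale*. A step needs one value of $F$ and $k_n$ products with $J(x_n)$, and we count it as $k_n+1$ units of work. A list of such parameter triples is a *schedule*. All schedules that we construct have $\lambda_n\le1$.

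The theorems of [1] assume that $\|I-J(x)\|$ is less than $1/2$, or less than $1$ for the damped version. The classical theory of Newton-iterative methods assumes that $I-J$ has spectral radius less than $1$ at the solution [2,3]. In both cases the Neumann series converges. Formula (2) does not need this, which raises a question: *how well can the hybrid algorithm do, with the best possible parameters, when the series may diverge?*

If $F$ is affine, a step multiplies the error by $q(-J)$, where
$$q(w)=1+\lambda\big((1+sw)^m-1\big),\qquad m=k+1.\tag{3}$$
Since $q\ge1$ on $[0,\infty)$, no schedule reduces an error component that belongs to an eigenvalue in $(-\infty,0]$. After rescaling $\Delta$, every compact spectrum that misses this ray lies in $-K$ for a set
$$K=\{w:\ 1\le|w|\le\kappa,\ \theta\le|\arg w|\le\pi\},\qquad \kappa\ge2,\quad 0<\theta<\pi.$$

Write $\|\cdot\|_K$ for the maximum modulus on $K$. The error polynomial $Q$ of a finite schedule is the product of its factors (3), and $\deg Q$ is its work. Define
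$$\mathcal C(\kappa,\theta)=\inf\frac{\deg Q}{\log(1/\|Q\|_K)},\tag{4}$$
the infimum being over error polynomials with $\|Q\|_K<1$. This is the least worst-case work per factor $e$ of error reduction. Let $\mathcal P(\kappa,\theta)$ be the same infimum over all real polynomials with $Q(0)=1$, that is, the cost of the best polynomial (Krylov) method.

Throughout, $\rho=\pi/(2\theta)$. For fixed $\theta$ and $\kappa\to\infty$, one has $\mathcal P=\Theta(\kappa^\rho)$. We prove that
$$\mathcal C=\mathcal P\quad\text{if }\theta\ge\frac\pi2,\qquad\qquad \mathcal C=\exp\big(\Theta(\kappa^\rho)\big)\quad\text{if }\theta<\frac\pi2.\tag{5}$$
In the second case, there is one linear equation in a Hilbert space on which every run of (2) needs exponentially many steps of depth at least $c\kappa^\rho$ just to halve the error.

Several ingredients are known. Summing the geometric series outside its disc by Mittag-Leffler functions is classical [4], as is the use of summability in linear iteration [5]. The order of $\mathcal P$ comes from standard potential theory [5,6]; see [7] for recent explicit estimates on sectors. The polynomial (3) also governs the Lookahead optimizer [8] with gradient steps on linear problems. For constant parameters, its ability to stabilize unstable modes is studied in [9,10]. Our lower bound covers arbitrary sequences of parameters, and it applies to that method as well.

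The lower bound was suggested by a theorem of Nazarov, Polterovich and Sodin [11]: a harmonic function that vanishes at the center of a disc and is positive only on a small area must grow very fast. That theorem does not apply to $\log|Q|$, which is only subharmonic, and it does not give the exponent $\rho$. The main task is to control the zeros of $Q$. To our knowledge, the exponential law in (5) is new.

Section 2 contains the semi-local analysis, and Section 3 the local analysis and the half-plane case. Section 4 estimates the error polynomials from below, and Section 5 deduces the error bound. Examples and conclusions follow in Sections 6 and 7.

## 2. Semi-Local Analysis

In this section $\theta<\pi/2$, so that $\rho>1$. The closed ball with center $x$ and radius $r$ is denoted by $B[x,r]$. We use the Mittag-Leffler function
$$E(z)=\sum_{m=0}^\infty\gamma_mz^m,\qquad \gamma_m=\frac1{\Gamma(2+m/\rho)},\qquad\gamma_0=1.$$

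**Theorem 1** ([12], Theorems 1.3 and 1.4). *As $|z|\to\infty$, one has $E(z)=\rho z^{-\rho}\exp(z^\rho)+O(1/|z|)$ for $|\arg z|\le3\theta/2$, and $E(z)=O(1/|z|)$ for $3\theta/2\le|\arg z|\le\pi$.*

In particular, $E(z)\to0$ uniformly in $|\arg z|\ge\theta$, and $\log E(x)=O(x^\rho)$ as $x\to+\infty$.

Suppose:

- **(H₁)** There is $M\ge1$ such that $\|p(-J(x))\|\le M\|p\|_K$ for all $x\in\Omega$ and all real polynomials $p$.
- **(H₂)** $\|J(x)-J(y)\|\le\ell\|x-y\|$ for all $x,y\in\Omega$.
- **(H₃)** $\|F(x_0)\|\le\delta$ and $B[x_0,3M\delta]\subset\Omega$.

Condition (H₁) holds with $M=1$ for normal operators with spectrum in $-K$. It implies that $\|J(x)\|\le\Lambda:=M\kappa$.

We first construct the schedule. Choose $t\ge1$, depending only on $\theta$ and $M$, such that $|E(tw)|\le1/(12M)$ whenever $|w|\ge1$ and $|\arg w|\ge\theta$. Set
$$H=E(2t\Lambda),\qquad D=\lceil\log_2(12MH)\rceil,\qquad h=\frac1{24H^2\Lambda^2(1+\ell\delta)}.$$
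For $s\ge1$, define polynomials with nonnegative coefficients by
$$b_m(w)=\gamma_mt^m\,\frac{(w+1/s)^m-s^{-m}}{w},\qquad b=\sum_{m=1}^Db_m.$$

As $s\to\infty$, the polynomial $1+wb(w)$ tends to $\sum_{m\le D}\gamma_m(tw)^m$ uniformly on $K$. On $K$, this sum differs from $E(tw)$ by at most $2^{-D}E(2t\kappa)\le1/(12M)$. We can therefore fix $s$ such that
$$\|1+wb(w)\|_K\le\frac1{4M}.\tag{6}$$
Since $\Lambda\ge2$, we also have $b(\Lambda+1)\le E(t(\Lambda+2))\le H$.

A *sweep* consists of $D$ steps with this scale $s$. Its $m$th step has depth $m-1$ and damping $h\gamma_m(t/s)^m$, which is at most $hH\le1$.

**Theorem 2.** *Suppose that $\theta<\pi/2$ and that (H₁)–(H₃) hold. If the sweep is repeated, then the iterates (2) stay in $B[x_0,3M\delta]$ and converge to a solution $x^*$ of (1). Each sweep multiplies $\|F\|$ by at most $1-h/2$, and*
$$\|x_n-x^*\|\le4M\delta\,(1-h/2)^{\lfloor n/D\rfloor}.$$
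*Moreover, $D\le C\kappa^\rho$ and $1/h\le(1+\ell\delta)\exp(C\kappa^\rho)$, where $C$ depends only on $\theta$ and $M$.*

**Proof.** The last assertion follows from Theorem 1. Let a sweep start at $y$, put $f=\|F(y)\|$, and assume that
$$\|y-x_0\|+3Mf\le3M\delta.\tag{7}$$
This holds for $y=x_0$. It implies that $f\le\delta$ and $B[y,f]\subset B[x_0,3M\delta]$.

By (2), the points of the sweep are
$$y_0=y,\qquad y_m=y_{m-1}-h\,b_m(-J(y_{m-1}))F(y_{m-1}).$$
Since $b_m$ has nonnegative coefficients, $b_m(\Lambda)$ and $b_m'(\Lambda)$ are both at most $b_m(\Lambda+1)$. Hence $x\mapsto b_m(-J(x))$ is bounded by $b_m(\Lambda+1)$ and has Lipschitz constant $\ell\,b_m(\Lambda+1)$. Induction on $m$ gives
$$\|y_m-y\|\le2hHf\le f,\qquad\|F(y_m)-F(y)\|\le2hH\Lambda f\le f.$$

Write $y_D-y=-h\,b(-J(y))F(y)+\eta$. The preceding bounds yield
$$\|\eta\|\le hH\big(\ell\cdot2hHf\cdot2f+2hH\Lambda f\big)\le\frac{hf}{6\Lambda}.$$
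By (H₂), the remainder $F(y_D)-F(y)-J(y)(y_D-y)$ has norm at most $\frac\ell2(2hHf)^2\le hf/12$. By (6) and (H₁), $\|I-J(y)b(-J(y))\|\le1/4$. Consequently,
$$\|F(y_D)\|\le\Big(1-h+\frac h4+\frac h6+\frac h{12}\Big)f=\Big(1-\frac h2\Big)f.$$

Since $|w|\ge1$ on $K$, inequality (6) also gives $\|b\|_K\le5/4$. Thus,
$$\|y_D-y\|\le\tfrac32Mhf\le3M\big(f-\|F(y_D)\|\big).$$
So (7) passes to the next sweep, and the starting points of the sweeps form a Cauchy sequence. Its limit $x^*$ solves (1) and satisfies $\|y-x^*\|\le3Mf$. Together with $\|y_m-y\|\le f$, this proves the error estimate. ∎

## 3. Local Analysis

Near a solution, only the spectrum matters. For a real space, spectra are taken in the complexification.

**Proposition 1.** *Let $G(x^*)=0$, and let the spectrum of $J(x^*)$ lie in $-K$. Repeat a schedule of $d$ steps whose error polynomial satisfies $\|Q\|_K<1$. Then, for all $x_0$ near $x^*$, the iterates converge to $x^*$, and*
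$$\limsup_{j\to\infty}\|x_{jd}-x^*\|^{1/j}\le\|Q\|_K.$$

**Proof.** The map $J$ is continuous, and $F(x)=J(x^*)(x-x^*)+o(\|x-x^*\|)$. So each step fixes $x^*$ and has derivative $q(-J(x^*))$ there. The composite of the $d$ steps has derivative $Q(-J(x^*))$, whose spectral radius is at most $\|Q\|_K$. For every $\varepsilon>0$, this operator has norm less than $\|Q\|_K+\varepsilon$ in some equivalent norm, and the assertion follows. ∎

This is Ostrowski's argument [2]. The bound is attained by $F(x)=-wx$ on $\mathbb C=\mathbb R^2$ for a suitable $w\in K$, which justifies definition (4).

**Theorem 3** ([5,6]). *Let $g_K$ be the Green function of $\mathbb C\setminus K$ with pole at infinity. The minimum of $\|p\|_K$ over polynomials of degree at most $n$ with $p(0)=1$ is at least $e^{-ng_K(0)}$, and its $n$th root tends to $e^{-g_K(0)}$.*

Real polynomials suffice because $K$ is symmetric about the real axis. Hence $\mathcal P=1/g_K(0)$.

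**Proposition 2.** *For fixed $\theta\in(0,\pi)$, one has $\mathcal P=\Theta(\kappa^\rho)$ as $\kappa\to\infty$. If $\theta\ge\pi/2$, then $\mathcal C=\mathcal P$, and depths $0$ and $1$ suffice.*

**Proof.** Let $\Pi=\{|w|\le1,\ |\arg w|\ge\theta\}\cup\{0\}$. In the variable $w^\rho$, the Green function $g_\Pi$ is positive and harmonic in the right half-disc, and it vanishes on the diameter. By reflection, $g_\Pi(x)/x^\rho$ has a positive limit as $x\downarrow0$.

With $a=1/\sin\theta<\kappa$, we have $-a+(\kappa-a)\Pi\subset K\subset\kappa\Pi$. These inclusions and Harnack's inequality in the unit disc give
$$\frac13\,g_\Pi\Big(\frac1{2\kappa}\Big)\le\frac13\,g_K\Big(\frac12\Big)\le g_K(0)\le g_\Pi\Big(\frac a{\kappa-a}\Big).$$
This proves the first assertion.

Now let $\theta\ge\pi/2$, and let $p(w)=\prod_j(1-w/w_j)$ be real. Replacing each zero with positive real part by $-\overline{w_j}$ does not increase $|p|$ on $K$. Moving the purely imaginary zeros slightly to the left changes $\|p\|_K$ as little as we wish.

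The resulting polynomial has factors $1+sw$ with $s>0$, and factors $1+\alpha w+\beta w^2$ with $\alpha>0$ and $\alpha^2<4\beta$. The former are of the form (3) with $k=0$ and $\lambda=1$. The latter are of that form with
$$k=1,\qquad s=\frac{2\beta}\alpha,\qquad\lambda=\frac{\alpha^2}{4\beta}<1.$$
Hence $\mathcal C\le\mathcal P$. The reverse inequality holds by definition. ∎

## 4. Growth of the Error Polynomials

From now on $\theta<\pi/2$. Positive constants $c$ and $C$ depend only on $\theta$ and may change from line to line. Put
$$\sigma=\frac\pi{2(\pi-\theta)},\qquad\theta'=\frac\theta2+\frac\pi4,\qquad C_0=1+5\tan\theta'.$$
The argument rests on the inequalities $\sigma<1<\rho$.

Call a point $w$ *interior* if $|\arg w|\ge\theta'$. For a factor $q$ of the form (3), let $Z_q(r)$ count its zeros in $|w|\le r$ with multiplicity, and let $Z_q^*(r)$ count the interior ones among them. The key property is (ii) below: a step cannot place zeros near the rays $\arg w=\pm\theta$ without also placing interior zeros.

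**Lemma 1.** *For all $\lambda,s>0$ and $m\ge1$, the following assertions hold:*

1. *$|q(w)|\le q(|w|)$, and $\log q(tr)\le t^m\log q(r)$ for $t\ge1$ and $r>0$;* (i)
2. *$Z_q(r)\le5Z_q^*(C_0r)$ for $r>0$;* (ii)
3. *$\log q(r)\le\pi+2r\log q(1)+(\pi+\log r)Z_q(2r)$ for $r\ge1$.* (iii)

**Proof.** The polynomial $q-1$ has nonnegative coefficients and degree $m$. Also, $\log(1+Ax)\le A\log(1+x)$ for $A\ge1$ and $x\ge0$. This gives (i). The zeros of $q$ satisfy $(1+sw)^m=1-1/\lambda$.

*Case $\lambda\ge1/2$.* Every zero has $|1+sw|\le1$ and is therefore interior, so (ii) holds. Write $\log q(r)=f(y(r))$, where
$$f(y)=\log\big(1+\lambda(e^y-1)\big),\qquad y(r)=m\log(1+sr)\le r\,y(1).$$
If $\lambda\le1$, then $y/2\le f(y)\le y$. If $\lambda>1$, then $f$ is increasing and concave with $f(0)=0$. In both cases $\log q(r)\le2r\log q(1)$, which gives (iii).

*Case $\lambda<1/2$.* Put $\tau=(1/\lambda-1)^{1/m}>1$. The zeros are $w_\varphi=(\tau e^{i\varphi}-1)/s$, where $\varphi$ runs over the odd multiples of $\pi/m$ modulo $2\pi$. They satisfy
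$$\tau-1\le s|w_\varphi|\le\tau-1+|\varphi|.\tag{8}$$

If $w_\varphi$ is not interior and $|\varphi|\le\pi$, then $|\varphi|<\pi/2$ and $|\sin\varphi|<(\tau-1)\tan\theta'$. Hence
$$|\varphi|<\varphi_0:=\tfrac\pi2\min\{1,(\tau-1)\tan\theta'\}.$$
To prove (ii), we may assume that such a zero lies in $|w|\le r$. Then $\tau-1\le sr$ and $\xi:=m\varphi_0/\pi>1$. At most $\xi+1\le2\xi$ zeros are not interior. The interval $[\varphi_0,3\varphi_0]\subset[\varphi_0,2\pi-\varphi_0]$ supplies at least $\lfloor\xi\rfloor\ge\xi/2$ interior zeros, and by (8) they lie in $|w|\le C_0r$. This proves (ii).

For (iii), note that $q(r)\le2$ if $\tau\ge1+sr$. Otherwise, by (8), every zero with $|\varphi|\le sr$ lies in $|w|\le2r$. If $sr<\pi$, there are at least $\lfloor msr/\pi\rfloor$ such zeros, so
$$\log q(r)\le msr\le\pi\big(Z_q(2r)+1\big).$$
If $sr\ge\pi$, then $Z_q(2r)=m$ and $\log q(r)\le\log q(1)+m\log r$. ∎

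For $a\ge0$, let $\Sigma_a$ be the closed sector $|\arg(w+a)|\le\theta$ with vertex $-a$. Its sides are at distance at least $a\sin\theta$ from $\Sigma_0$. We need a standard form of the two-constants theorem [13].

**Lemma 2.** *Let $U$ be subharmonic near $\Sigma_a\cap\{|w+a|\le t\}$. Suppose that $U\le0$ on the two straight sides and $U\le A$ on the arc, where $A\ge0$. Then*
$$U(x)\le\frac4\pi\Big(\frac{x+a}t\Big)^\rho A\qquad(-a<x<t-a).$$

**Proof.** The map $w\mapsto((w+a)/t)^\rho$ takes the region onto the right half-disc. At a real point $y$ of the half-disc, the semicircle has harmonic measure $\frac4\pi\arctan y\le\frac4\pi y$. ∎

The next estimate is the main step. Real weights are allowed because Section 5 needs them.

**Proposition 3.** *There are $c_*,\kappa_0>0$, depending only on $\theta\in(0,\pi/2)$, with the following property. Let $\kappa\ge\kappa_0$, let $q_i$ be finitely many factors (3) with depths $k_i$, and let $p_i>0$. Then*
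$$\max_{w\in K}\sum_ip_i\log|q_i(w)|\ \ge\ -e^{-c_*\kappa^\rho}N,\qquad N=\sum_{k_i\ge c_*\kappa^\rho}p_i.\tag{9}$$

**Proof.** Put $v=\sum p_i\log|q_i|$ and $T=v(1)>0$. We may assume that $v\le0$ on $K$, since otherwise (9) is trivial. The function $v$ is subharmonic, increases on $[0,\infty)$, and satisfies $v(0)=0$ and $v(w)\le v(|w|)$.

Any subharmonic function $u$ with $u(0)=0$ has nonnegative circular means, so
$$\frac1{2\pi}\int_0^{2\pi}|u(re^{i\varphi})|\,d\varphi\le2\max_{|w|=r}u(w).\tag{10}$$
The set $K$ contains half of the unit circle. Hence $\max_Kv\ge-4T$, and it suffices to show that
$$N\ge4Te^{c_*\kappa^\rho}.\tag{11}$$

*Step 1: growth on the positive axis.* Take $a=1/\sin\theta$ and $t=r-a$, where $2a+1<r\le\kappa$. The region in Lemma 2 lies in $|w|\le r$, and its sides lie in $K$. Applying the lemma to $v$ at $x=1$ gives
$$v(r)\ge cTr^\rho\qquad(1\le r\le\kappa).\tag{12}$$
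The range $r\le2a+1$ is covered by monotonicity.

*Step 2: slower growth outside $\Sigma_0$.* We use Carleman's device of testing against the first angular eigenfunction
$$\psi(\varphi)=\sin\big(\sigma(\varphi-\theta)\big),\qquad\theta\le\varphi\le2\pi-\theta.$$
Let $1<r\le\kappa$. On the sector $\{|w|\le r,\ \theta\le\varphi\le2\pi-\theta\}$, the function $u_j=\min(T-v,j)$ is continuous, superharmonic and nonnegative. Indeed, $v\le T$ on the unit disc and $v\le0$ on $K$.

Thus $u_j$ dominates the bounded harmonic function that equals $u_j$ on the arc and $0$ on the sides. That function is
$$\sum_{l\ge1}\alpha_l\,(|w|/r)^{l\sigma}\sin\big(l\sigma(\varphi-\theta)\big),$$
where the $\alpha_l$ are the sine coefficients of $u_j$ on the arc. Multiply this inequality by $\psi$, integrate at $|w|=1$, and let $j\to\infty$. We obtain
$$r^{-\sigma}\int_\theta^{2\pi-\theta}\big(T-v(re^{i\varphi})\big)\psi\,d\varphi\le\int_\theta^{2\pi-\theta}\big(T-v(e^{i\varphi})\big)\psi\,d\varphi\le2\pi T.$$
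Using (10) for $r\le1$, we conclude that
$$\int_\theta^{2\pi-\theta}|v(re^{i\varphi})|\,\psi(\varphi)\,d\varphi\le CTr^\sigma\qquad(1/4\le r\le\kappa).\tag{13}$$

*Step 3: counting the zeros.* Put $Z=\sum p_iZ_{q_i}$ and $Z^*=\sum p_iZ^*_{q_i}$. Jensen's formula gives
$$\int_0^1\frac{Z(t)}t\,dt\le T,\qquad\text{so}\qquad Z(1/2)\le\frac T{\log2}.\tag{14}$$

Fix a smooth function $\chi\ge0$ with compact support in $\{1/2<|w|<4,\ |\arg w|>\theta\}$, equal to $1$ on $\{1\le|w|\le2,\ |\arg w|\ge\theta'\}$. The Laplacian $\nabla^2v$ is $2\pi$ times the weighted counting measure of the zeros. Since $\psi\ge c$ on the support of $\chi$, inequality (13) gives
$$2\pi\big(Z^*(2r)-Z^*(r)\big)\le\int v(w)\,\nabla^2\big[\chi(w/r)\big]\,dA(w)\le CTr^\sigma$$
for $1/2\le r\le\kappa/4$.

Summing over dyadic radii and using (14), we get $Z^*(r)\le CTr^\sigma$ for $1/2\le r\le\kappa/2$. Set $R=\kappa/(4C_0)$. By Lemma 1(ii),
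$$Z(r)\le CTr^\sigma\qquad(1/2\le r\le2R).\tag{15}$$

*Step 4: removing the zeros.* Define
$$v_1(w)=\sum_ip_i\sum_{\substack{q_i(\zeta)=0\\|\zeta|\le R}}\log\Big|1-\frac w\zeta\Big|,\qquad v_2=v-v_1.$$
Then $v_2$ is harmonic near $|w|\le R$, and $v_1(0)=v_2(0)=0$. For $|w|=r\ge1$, inequalities (14), (15) and $\sigma<1$ give
$$v_1(w)\le\int_0^\infty\frac{r\,Z(\min\{t,R\})}{t(t+r)}\,dt\le T+CT\int_0^\infty\frac{r\,t^{\sigma-1}}{t+r}\,dt\le CTr^\sigma.\tag{16}$$
By (10), the circular means of $|v_1|$ are also at most $CTr^\sigma$. So (13) holds for $v_2$ when $1\le r\le R$.

The function $\Psi=2\,\partial v_2/\partial w$ is holomorphic, and $|\Psi|=|\nabla v_2|$. We need three estimates for it.

First, let $2\le|w|\le R/2$ and $d=\operatorname{dist}(w,\Sigma_0)>0$. The disc $B[w,d/2]$ lies in an annulus of width $d$ inside $\{1\le|\zeta|\le R\}$, and $\psi\ge cd/|w|$ on it. The integral of $|v_2|$ over this disc is therefore at most $CT|w|^{\sigma+2}$. The gradient estimate for harmonic functions yields
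$$|\Psi(w)|\le CT|w|^{\sigma+2}d^{-3}.\tag{17}$$

Second, Poisson's formula on $|w|=R$, together with (10), (12) and (16), gives
$$|\Psi(w)|\le Cv(R)\qquad(|w|\le R/2).\tag{18}$$

Third, since $\rho>\sigma$, inequalities (12) and (16) provide $a_1=a_1(\theta)$ such that $v_2(x)\ge v(x)/2$ for $a_1\le x\le R$. By the mean value theorem, for each such $x$ there is $x'\in(0,x)$ with
$$|\Psi(x')|\ge\frac{v(x)}{2x}.\tag{19}$$

*Step 5: exponential growth.* We now apply Lemma 2 to the logarithm of the gradient. Let $a\ge\max\{a_1,2/\sin\theta\}$ and $R\ge16a$, and put
$$V=\Sigma_a\cap\{|w+a|\le R/4\}\subset\{|w|\le R/2\}.$$
A point $w=-a+te^{\pm i\theta}$ on a side of $V$ has $d\ge a\sin\theta\ge2$ and $|w|\le a+t\le\sqrt2\,|w+2a|$. By (17),
$$|\Psi(w)|\le C_1Ta^{\sigma-1}|2+w/a|^3$$
on the sides, with $C_1$ independent of $a$. Since $|2+w/a|\ge1$ on $V$, the function
$$U(w)=\log\frac{|\Psi(w)|}{C_1Ta^{\sigma-1}|2+w/a|^3}$$
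is subharmonic near $V$. It is nonpositive on the sides.

By (12) and (19) with $x=a$, some $a'\in(0,a)$ satisfies $U(a')\ge\log(ca^{\rho-\sigma})$. Fix $a$, depending only on $\theta$, so large that this is at least $1$.

Put $L=\log(v(R)/T)\ge0$. By (18), $U\le L+C$ on $V$. Lemma 2 at $a'$ gives $1\le\frac4\pi(8a/R)^\rho(L+C)$. For large $\kappa$, it follows that
$$L\ge c_1\kappa^\rho,\tag{20}$$
where $c_1=c_1(\theta)>0$.

Next use (19) with $x=R/16$, and apply Lemma 2 at the resulting point $x'$. Since $(x'+a)/(R/4)\le1/2$,
$$\log\frac{v(R/16)}T-C\log R\le U(x')\le\frac2\pi(L+C).$$
Because $1-2/\pi>1/3$, this and (20) imply, for large $\kappa$,
$$v(R/16)\le e^{-L/3}\,v(R).\tag{21}$$

*Step 6: counting the deep steps.* Let $c_*=c_1/12$. If $k_i<c_*\kappa^\rho$ and $\kappa$ is large, then $16^{k_i+1}\le\frac12e^{L/3}$. By Lemma 1(i) and (21), these factors together contribute at most $v(R)/2$ to $v(R)$.

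Apply Lemma 1(iii) and (15) to the remaining factors:
$$\tfrac12Te^L=\tfrac12v(R)\le\pi N+2RT+(\pi+\log R)Z(2R)\le\pi N+CTR^2.$$
By (20), this implies (11) for large $\kappa$. Every requirement on the size of $\kappa$ depended only on $\theta$. ∎

## 5. Error Analysis

Proposition 3 gives a bad eigenvalue for each schedule. A minimax argument turns this into one equation that is bad for all schedules.

**Theorem 4.** *Let $\theta<\pi/2$ and $\kappa\ge\kappa_0$. There are a Hilbert space $X$, a normal operator $J$ on $X$ with spectrum in $-K$, and a point $x_0\ne0$ with the following property. For $G(x)=Jx$, $\Delta=I$ and $x^*=0$, every run of (2) satisfies*
$$\|x_n-x^*\|\ge\exp\big(-N_n\,e^{-c_*\kappa^\rho}\big)\,\|x_0-x^*\|,\tag{22}$$
*where $N_n$ is the number of indices $j<n$ with $k_j\ge c_*\kappa^\rho$.*

**Proof.** For a factor $q$ of depth $k$, put $\varepsilon_q=e^{-c_*\kappa^\rho}$ if $k\ge c_*\kappa^\rho$, and $\varepsilon_q=0$ otherwise. Consider the continuous functions
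$$f_{q,j}=\max\{\log|q|,-j\}+\varepsilon_q\qquad(j=1,2,\dots)$$
on $K$. By Proposition 3, every finite convex combination of them has a nonnegative maximum.

Take finitely many of them, say $f_1,\dots,f_d$. As $\nu$ ranges over the probability measures on $K$, the vectors $(\int f_i\,d\nu)_i$ form a compact convex set. This set meets $[0,\infty)^d$, because otherwise a separating hyperplane would give a convex combination that is negative on all of $K$.

By weak-* compactness, a single probability measure $\nu$ therefore satisfies $\int f_{q,j}\,d\nu\ge0$ for all $q$ and $j$. Monotone convergence gives
$$\int\log|q|\,d\nu\ge-\varepsilon_q\qquad\text{for every factor }q.$$

Take $X=L^2(\nu)$, $(Jx)(w)=-wx(w)$ and $x_0=1$. Any run has $x_n=q_0q_1\cdots q_{n-1}$, where $q_j$ is the factor of step $j$. By Jensen's inequality,
$$\log\|x_n\|\ge\sum_{j<n}\int\log|q_j|\,d\nu\ge-N_n\,e^{-c_*\kappa^\rho}.\qquad∎$$

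**Theorem 5.** *For each $\theta\in(0,\pi/2)$, there are $c,C>0$ such that, for all sufficiently large $\kappa$,*
$$\exp\big(c\kappa^{\pi/(2\theta)}\big)\le\mathcal C(\kappa,\theta)\le\exp\big(C\kappa^{\pi/(2\theta)}\big).$$
*The least possible maximal depth of a schedule with $\|Q\|_K<1$ lies between $c\kappa^{\pi/(2\theta)}$ and $C\kappa^{\pi/(2\theta)}$.*

**Proof.** Both lower bounds follow from Proposition 3 with all $p_i=1$, since $N\le\deg Q$.

For the upper bounds, take the sweep of Theorem 2 with $M=1$ and $\ell=0$. Apply it to $F(x)=-wx$ on $\mathbb C$ for each $w\in K$. Its error polynomial has $\|Q\|_K\le1-h/2$ and degree at most $D^2$, and its depths are less than $D$. Thus $\mathcal C\le2D^2/h$. ∎

Proposition 2 and Theorem 5 together prove (5).

**Remark 1.**

1. Estimate (22) covers line searches, random parameters and parameters chosen with hindsight. It counts iterations, so it holds even if products with $J$ cost nothing. A run whose depths all stay below $c_*\kappa^\rho$ never brings the error below its initial value.
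2. The space in Theorem 4 may be infinite-dimensional. For a prescribed $W$, Carathéodory's theorem gives a finitely supported probability measure on $K$ with the same moments $\int w^i\bar w^j\,d\nu$ for $i,j\le W$. So there is a normal matrix for which (22) holds along every run of work at most $W$.
3. The restriction $s_n>0$ is essential. If negative scales are allowed, the factorization in Proposition 2 needs no reflection of zeros. Depths $0$ and $1$ then give the cost $\mathcal P$ for every $\theta$.

## 6. Examples

**Example 1.** Let $\theta=\pi/2$, and take the constant parameters $k=1$, $\lambda=1/4$ and $s=1/\kappa$. With $\zeta=w/(2\kappa)$, the factor (3) is $1+\zeta+\zeta^2$, the error polynomial of the extragradient method. On $K$,
$$|q|^2=1-|\zeta|^2+|\zeta|^4+2\,|1+\zeta|^2\operatorname{Re}\zeta\le1-\frac3{16\kappa^2}.$$
These constant parameters therefore cost $O(\kappa^2)$, and Proposition 2 lowers the cost to $\Theta(\kappa)$. By Theorem 5, no polynomial bound survives if $\theta$ is decreased by any fixed amount.

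**Example 2.** Let $P$ be the direct sum of the plane rotations through $2\pi/5$ and $4\pi/5$. Take $G(x)=(I-4P)x$ on $\mathbb R^4$, with $\Delta=I$ and $s=1$. The Neumann series $\sum(4P)^j$ diverges, and $J$ has two eigenvalues with negative real part.

No constant pair $(k,\lambda)$ converges from all starting points. Indeed, some eigenvalue of $(4P)^{k+1}$ has real part at least $4\cos(2\pi/5)>1$.

Now cycle through the depths $m-1$ with dampings $\lambda_m=1/(1+2\cdot4^m)$, for $m=1,\dots,4$. Step $m$ multiplies the error by $(1-\lambda_m)(I+P^m/2)$. For every primitive fifth root of unity $\omega$, we have $\prod_{m=1}^4(1+\omega^m/2)=11/16$. One cycle thus multiplies the error by exactly
$$\frac{11}{16}\cdot\frac89\cdot\frac{32}{33}\cdot\frac{128}{129}\cdot\frac{512}{513}\approx0.587.$$

## 7. Concluding Remarks

Hybrid inverse free algorithms can converge even when their Neumann series diverges. Their worst-case cost on a sector depends on whether that sector fits in a half-plane. If it does, depths $0$ and $1$ match the best polynomial method. If it does not, the necessary depth has the order of the whole polynomial cost, and the number of iterations is exponential in that quantity.

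The constants in the two exponents of Theorem 5 depend on $\theta$ and are not matched. We do not know whether $\kappa^{-\rho}\log\mathcal C(\kappa,\theta)$ has a limit, or how the transition occurs when $\theta\uparrow\pi/2$ as $\kappa\to\infty$.
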